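# An exact algorithm for the m-dimensional 0–1 knapsack problem: Small cores under log-Lipschitz perturbations

Claude

*Autonomous unpublished manuscript*

We give an exact algorithm for the 0–1 knapsack problem with $n$ items and $m$ constraints ($m$ fixed). We analyse it for independent items, each having its own density on the unit cube with an $L$-Lipschitz logarithm. This includes an arbitrary instance whose profits and weights receive truncated Gaussian noise.

With high probability all but $(L\log n)^{O(1)}$ variables can be fixed at their linear programming values. The expected running time is $n^m(L\log n)^{O(1)}$ for arbitrary capacities, which is nearly linear in $n$ when $m=1$. In the uniform, unit-capacity model of Frieze and Clarke it is $O(n)$ for every fixed $m$.

## 1. Introduction

We consider the problem

$$\text{Maximise}\quad z=\sum_{j=1}^n c_jx_j, \tag{1.1a}$$

$$\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j\le b_i,\quad i=1,\dots,m, \tag{1.1b}$$

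$$0\le x_j\le 1,\quad j=1,\dots,n, \tag{1.1c}$$

$$x_j\ \text{integer},\quad j=1,\dots,n, \tag{1.1d}$$

scaled so that $a_{ij},c_j\in[0,1]$. The capacities $b_i>0$ are arbitrary. The number $m$ is fixed, and implied constants depend only on $m$.

Frieze and Clarke [13] gave a polynomial approximation scheme for (1.1) by combining enumeration with the rounding of linear programs. They also showed that rounding alone is asymptotically optimal when $b_i=1$ and the other coefficients are independent and uniform. They asked what a little enumeration would add. We show that their random problem can be solved *exactly* in the same order of time as one linear program. This is a special case of a result about perturbations of arbitrary instances.

Let $L\ge1$. Call a random instance *$L$-smooth* if the items $v_j=(c_j,a_{1j},\dots,a_{mj})$ are independent and have positive densities $f_j$ on $[0,1]^{m+1}$ satisfying

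$$|\log f_j(v)-\log f_j(v')|\le L\|v-v'\|_\infty . \tag{1.2}$$

The densities may all differ, and the coefficients of an item may be correlated. Let $\psi$ be the least value taken by any $f_j$, so that $e^{-L}\le\psi\le1$.

For example, take any instance, add independent Gaussian noise of standard deviation $\sigma\le1$ to each profit and weight, and condition on staying in $[0,1]$. This is a perturbation in the sense of Spielman and Teng [22], and it has $L=(m+1)/\sigma^2$. Cauchy noise of scale $\sigma\le 1$ gives $L=(m+1)/\sigma$ and $\psi\ge(\sigma/2\pi)^{m+1}$. The uniform model has $L=\psi=1$.

In Section 2 we describe a deterministic algorithm which is given $L$ and always finds an optimum. In Section 3 we prove that its expected time on an $L$-smooth instance, with unit-cost real arithmetic, is

$$O\big(n+(L\log n)^{C}K^m\big),\qquad K=\min\Big\{n,\ \psi^{-1}(1+nb_1\cdots b_m)^{1/(m+1)}\Big\}, \tag{1.3}$$

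where $C$ depends only on $m$. In particular:

(a) Under the Gaussian perturbation above, every ordinary knapsack problem is solved in expected time $n(\sigma^{-1}\log n)^{O(1)}$.

(b) With $m$ constraints the corresponding time is $n^m(\sigma^{-1}\log n)^{O(1)}$.

(c) If all $b_i\le1$, and $L$ and $1/\psi$ are $n^{o(1)}$, the expected time is $O(n)$ for every fixed $m$. This covers the model of [13].

Behind (1.3) lies a structural result. With high probability, for all capacities at once, the integer and linear optima agree outside a *core* of $(L\log n)^{O(1)}$ items, and such a core can be found in nearly linear time. We have not tried to make the exponent $C$ small.

### Previous work

For worst-case approximation schemes see Bringmann, Kulik and Węgrzycki [8]. The asymptotic value of the optimum in the model of [13] was determined by Schilling [21].

The idea of a core is due to Balas and Zemel [1]. For uniform coefficients and capacities proportional to $n$, the gap between the linear and integer optima is typically $O(\log^2n/n)$. This was proved by Lueker [16] for $m=1$ and by Dyer and Frieze [11] for fixed $m$. It leads to algorithms that take polynomial time with good probability, the degree depending on $m$ [14, 11, 10]. Other distributions with small gaps are treated in [7]. For $m=1$, Beier and Vöcking [4] obtained nearly linear expected time for the uniform and weakly correlated distributions.

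Those analyses need a small gap, which a perturbed instance need not have. Take $m=1$, $b_1=1$ and $\sigma=1/\log n$, with every item centred at $(0.6,0.6)$. The gap then tends to $0.4$ while all reduced costs tend to zero, so reduced costs fix no variable.

The known expected time bounds for perturbed instances come from listing all Pareto-optimal solutions, following Beier and Vöcking [3]. For densities bounded by $\phi$ this takes time $O(n^3\phi)$ when $m=1$ [2]. For general $m$ the published bound on the length of the list alone is of order $n^{2m}$ [18, 9]. These results allow any bounded densities for independent coefficients, and one row need not be perturbed. We perturb every row and require (1.2), and in return obtain the exponents $1$ and $m$.

Several of our tools are borrowed. Repairing a rounded solution by a random subset sum, with a second moment estimate, comes from [16, 11]. The study of nearly feasible solutions that beat the optimum comes from Beier and Vöcking [5]. Listing several solutions of a rounded problem to control expected time was used by Röglin and Teng [20]. Our core theorem can be compared with the proximity theorem of Eisenbrand and Weismantel [12], which requires small integer weights.

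## 2. An exact algorithm

Let $N=\{1,\dots,n\}$ and $a_j=(a_{1j},\dots,a_{mj})$. For $X\subseteq N$ write $a(X)=\sum_{j\in X}a_j$, and similarly for other quantities indexed by items. Thus $X$ is feasible if $a(X)\le b$. Let $z^*$ be the optimum value of (1.1).

The linear program (1.1a)–(1.1c) has value

$$z^B=\min_{\lambda\ge0}\Big(\lambda\cdot b+\sum_j\max(0,c_j-\lambda\cdot a_j)\Big).$$

Optimal basic solutions $x^B$ and $\lambda$ of the program and its dual can be found in $O(n)$ time for fixed $m$ (Megiddo and Tamir [17]). Let $X_0=\{j:x^B_j=1\}$. If $\lambda=0$ then $X_0$ is optimal, so assume $\lambda\ne0$.

We choose units adapted to $\lambda$. With $1/0=\infty$, put

$$\ell_0=\min\Big(1,\sum_i\lambda_i\Big),\qquad \ell_i=\min(1,1/\lambda_i),\qquad \mu_i=\lambda_i\ell_i/\ell_0\quad(1\le i\le m),$$

$$y_{ij}=a_{ij}/\ell_i,\qquad r_j=(c_j-\lambda\cdot a_j)/\ell_0,\qquad M=n\ell_1\cdots\ell_m .$$

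Write $\ell=(\ell_1,\dots,\ell_m)$, $P=\{j:r_j>0\}$ and $I=\{j:|r_j|\le m\}$. We have

$$0\le\mu_i\le1,\qquad\sum_i\mu_i\ge1,\qquad c_j/\ell_0=r_j+\mu\cdot y_j, \tag{2.1}$$

$$y_{ij}\le1+|r_j|. \tag{2.2}$$

Inequality (2.2) is clear if $\ell_i=1$. Otherwise $\ell_0=1$ and $y_{ij}=\lambda_ia_{ij}\le c_j-r_j$.

For every $X\subseteq N$,

$$\operatorname{gap}(X):=\frac{z^B-c(X)}{\ell_0}=\sum_{j\in X\triangle P}|r_j|+\frac{\lambda\cdot(b-a(X))}{\ell_0}. \tag{2.3}$$

At most $m$ components of $x^B$ are fractional. Each such item has $r_j=0$, and hence $c_j=\lambda\cdot a_j\le\ell_0$. Therefore $\operatorname{gap}(X_0)\le m$.

### The core

Say that $j'$ *dominates* $j$ if $c_{j'}>c_j$ and $a_{j'}\le a_j$. Call $j$ *$s$-blocked* if either

- $r_j<0$ and $j$ is dominated by at least $s$ items $j'$ with $r_{j'}<0$, or
- $r_j>0$ and $j$ dominates at least $s$ items $j'$ with $r_{j'}>0$.

For $0\le g\le m$ let $s(g)$ be the largest size of a set $F$ with $\sum_{j\in F}|r_j|\le g$. Define

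$$\operatorname{CORE}(g)=\{j:\ |r_j|\le g\text{ and } j\text{ is not }s(g)\text{-blocked}\}.$$

Only items of $I$ matter here, since $r_{j'}>r_j$ when $j'$ dominates $j$. Given $I$, sorting and dominance counting [6] compute $\operatorname{CORE}(g)$ in time $O(|I|\log^{m+1}n)$.

**Lemma 2.1.** *If $X^*$ is optimal and $\operatorname{gap}(X^*)\le g\le m$, then $X^*\triangle P\subseteq\operatorname{CORE}(g)$.*

**Proof.** By (2.3) and feasibility, $\sum_{j\in X^*\triangle P}|r_j|\le g$. Hence $|X^*\triangle P|\le s(g)$. If $j'$ dominates $j\in X^*$ then $j'\in X^*$, since otherwise an exchange would improve $X^*$. So if an $s(g)$-blocked item belonged to $X^*\triangle P$, then so would the $s(g)$ other items that block it. This is impossible. ∎

### Rounded problems

Put $\phi=eL^{m+1}$ and $\Gamma=2m(2m+2)^m$. For $J\subseteq I$ let $k=k(J)$ be the least power of two that is at least $\max(1,|J|)$, and let

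$$\delta=\delta(J)=\frac1{\Gamma\phi^2(1+M)k^3}. \tag{2.4}$$

The problem $\operatorname{R}(J,d)$ is obtained from (1.1) in three steps. Replace $b$ by $d$. Require the solution to agree with $P$ outside $J$. Finally, for $j\in J$, round $a_{ij}$ down to a multiple of $\delta\ell_i/k$. Profits are not rounded. The rounded weight of any solution $X$ lies between $a(X)-\delta\ell$ and $a(X)$.

Order $J$ arbitrarily. Dynamic programming gives, for each initial segment of $J$ and each rounded weight used on it, the best profit obtainable from the rest of $J$. By (2.2) this table takes time

$$O\big(k(1+(m+1)k^2/\delta)^m\big)=O\big(k^{5m+1}\phi^{2m}(1+M)^m\big). \tag{2.5}$$

The table also lets us list the solutions in order of non-increasing profit, as in Lawler [15]. Keep a heap of assignments to initial segments of $J$, whose completions partition the unlisted solutions, keyed by their best completions. Remove the top assignment, follow its best completion, and insert the at most $k$ alternatives passed on the way. The heap has at most $2^k$ elements, so each solution costs $O(k^2)$ time.

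Let $k_0=\lceil L^{m+2}(\log n)^{4m+11}\rceil$. The algorithm is as follows.

**begin**
  find $x^B$, $\lambda$ and $X_0$;
  **if** $\lambda=0$ **then** output $X_0$ and stop;
  let $J_0$ consist of the $\min(k_0,|I|)$ items with least $|r_j|$;
  $g:=\operatorname{gap}(X_0)$;
  **if** $\operatorname{R}(J_0,b-\delta(J_0)\ell)$ has an optimal solution $X_1$ **then** $g:=\min(g,\operatorname{gap}(X_1))$;
  $J:=\operatorname{CORE}(g)$;
  list the solutions of $\operatorname{R}(J,b)$ in order of non-increasing profit;
  output the first that is feasible for (1.1) and stop
**end**

**Theorem 2.1.** *The algorithm outputs an optimal solution of (1.1). If $\lambda\ne0$, $k=k(J)$, and $Z$ infeasible solutions are listed, its running time is*

$$O\big(n+|I|\log^{m+1}n+(k_0+k)^{5m+1}\phi^{2m}(1+M)^m+k^2Z\big). \tag{2.6}$$

**Proof.** The set $X_1$, if it exists, is feasible for (1.1), because its rounding error is at most $\delta(J_0)\ell$. Thus $\operatorname{gap}(X^*)\le g\le m$ for every optimal $X^*$. By Lemma 2.1, $X^*$ is a solution of $\operatorname{R}(J,b)$. The first feasible solution listed is therefore optimal. The time bound follows from (2.5) and linear-time selection. ∎

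## 3. Random problems

From now on the instance is $L$-smooth. We have to bound the quantities $|I|$, $k$, $M$ and $Z$ in (2.6).

### Notation

We take $n$ sufficiently large in terms of $m$. An event holds *quite surely* (q.s.) if it fails with probability $\exp(-\Omega(\log^2n))$. Polynomially many such events q.s. hold together. By the Chernoff bounds, a sum of independent indicators with mean $\nu$ is q.s. $O(\nu+\log^2n)$, and is q.s. at least $\nu/2$ if $\nu=\Omega(\log^2n)$.

Every point $v$ of the unit cube lies in a subcube of side $1/L$, on which $f_j\ge f_j(v)/e$. Hence $f_j\le\phi$. The same argument shows that the conditional density of $a_j$ given $c_j$ is at most $\phi$.

With probability 1, distinct sets have distinct profits and any $m+1$ items are linearly independent. In particular at most $m$ items have $r_j=0$, whatever $\lambda$ is.

Put

$$\kappa=\frac1{2m(m+1)},\qquad\rho=\frac{\kappa}{2L},\qquad H=\lceil\rho^{-1}(\log n)^{2m+4}\rceil,\qquad k_1=k_0L^{m+1}(\log n)^{m+2}.$$

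Distances are measured in the maximum norm.

### The size of the core

There are two possibilities. If items are dense somewhere near the hyperplane $c=\lambda\cdot a$, then by smoothness they are dense on both sides of it, and exchanges among them make the gap small. Otherwise the gap may be large. But then almost every departure from $P$ is expensive, so $s(g)$ is small and dominance removes almost all items.

**Lemma 3.1.** *Let $L\le n$ and $n^{-m-3}\le\epsilon\le1$. Let $u_1,\dots,u_H$ be independent, each being the difference of two independent uniform points of $[0,2\rho]^m$. Then q.s. every point of $[-m,m]^m$ is within $\epsilon$ of a subset sum of the $u_j$.*

**Proof.** Put $R=\lceil2m/\rho\rceil$, $\epsilon'=\epsilon/(2R)\le\rho/4$ and $p=(\epsilon'/\rho)^m$. Let $t=O(\log n)$ be least with $2^{t-1}p\ge1$.

The density of $u_j$ is at most $(2\rho)^{-m}$ everywhere and at least $(4\rho)^{-m}$ on $[-\rho,\rho]^m$. So a cube of side $2\epsilon'$ has probability at most $p$. It has probability at least $2^{-m}p$ if it lies in $[-\rho,\rho]^m$.

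Fix $\xi\in[-\rho/2,\rho/2]^m$. Let $Y$ count the sets $S\subseteq\{2,\dots,t\}$ with $\|u_1+u(S)-\xi\|\le\epsilon'$. The coordinates of $u(S)$ are independent, symmetric and unimodal on $[-2t\rho,2t\rho]$. Thus $\|u(S)\|\le\rho/4$ with probability at least $(8t)^{-m}$. Exposing $u_1$ last gives

$$\mathbf E\,Y\ge2^{t-1}p\,(16t)^{-m}.$$

Two different sets are both counted with probability at most $p^2$, as we see by exposing last a vector that belongs to just one of them. Hence $\mathbf E\,Y^2\le2(2^{t-1}p)^2$, and

$$\Pr(Y>0)\ge(\mathbf E\,Y)^2/\mathbf E\,Y^2\ge\tfrac12(16t)^{-2m}.$$

Call $(16t)^{2m}\lceil\log^2n\rceil$ disjoint groups of $t$ vectors a batch. A batch q.s. has a subset sum within $\epsilon'$ of $\xi$. Apply this to an $\epsilon'$-net of polynomial size. Then the batch q.s. approximates every point of $[-\rho/2,\rho/2]^m$ to within $2\epsilon'$.

Since $R$ batches use $O(\rho^{-1}\log^{2m+3}n)\le H$ vectors, we can form $R$ disjoint ones. To approximate $\xi\in[-m,m]^m$, approximate $\xi/R$ in each of them. ∎

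In the next lemma $\lambda$ is fixed in advance, and the notation of Section 2 refers to this $\lambda$.

**Lemma 3.2.** *Let $L\le n$. Fix a non-zero $\lambda\ge0$ and discard a fixed set of at most $m$ items. There is an $\omega\in(0,\rho]$ such that the remaining items q.s. have the following properties.*

(a) *At most $k_0-m$ items have $|r_j|\le\omega$.*

(b) *If $\omega<\rho$, then for every $\xi\in[0,m]^m$ there are a set $F$ of items and a vector $\eta$ with*

$$y(P\triangle F)=y(P)+\xi-\eta,\qquad\min_i\eta_i\ge\frac1{\phi M},\qquad\sum_{j\in F}|r_j|+\sum_i\eta_i\le\omega .$$

(c) *All but $O(L^{m+1}k_0\log^{m+1}n)$ of the items with $\rho<|r_j|\le m$ are $2k_0$-blocked.*

(d) *$|I|=O(\phi M+\log^2n)$. If $\psi M\ge\log^2n$, every component of $y(P)$ is $\Omega(\psi M)$.*

**Proof.** The pair $(y_j,r_j)$ lies in the convex set

$$\Delta=\{(y,r):\ 0\le y_i\le1/\ell_i,\ \ 0\le r+\mu\cdot y\le1/\ell_0\}.$$

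Its density $h_j$ is $\ell_0\ell_1\cdots\ell_m$ times the corresponding value of $f_j$, and $\log h_j$ is $(m+1)L$-Lipschitz. Let $D$ be the maximum of $\sum_jh_j$ on $\Delta\cap\{|r|\le\rho\}$, attained at a point $q$. Then $D\le\phi M$. Define

$$W=H^2\rho^{-m}\log^2n,\qquad\omega=\min(\rho,W/D).$$

*Proof of* (a). By (2.2) the region $\Delta\cap\{|r|\le\omega\}$ has volume at most $2^{m+1}\omega$. It therefore holds at most $2^{m+1}W$ items on average. Since $W=O(L^{m+2}\log^{4m+10}n)=O(k_0/\log n)$, (a) follows.

*Proof of* (b). By (2.1), $\Delta$ contains the cube $G$ of side $2\kappa$ centred at the point with all $y_i=1/(2m)$ and $r=0$. By convexity it contains $(1-1/L)q+G/L$. This is a cube of side $4\rho$ whose centre has $|r|\le\rho$. It thus contains a set

$$Q=Q_0\times[-\rho,\rho],$$

where $Q_0$ is an $m$-dimensional cube of side $2\rho$. Every point of $Q$ is within $O(1/L)$ of $q$. Hence $h_j\ge\alpha h_j(q)$ on $Q$, for a constant $\alpha>0$.

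We may consequently generate item $j$ by first *marking* it with probability $\alpha h_j(q)\operatorname{vol}(Q)$. A marked item is uniform on $Q$, and an unmarked item is drawn from the remainder of its distribution.

Suppose $\omega=W/D<\rho$, and put $\gamma=H\rho^{-m}(\log n)/D\le\omega$. The expected number of marked items with $0<r_j\le\gamma$ is

$$\alpha D(2\rho)^m\gamma=\Omega(H\log n),$$

and the same holds for $-\gamma\le r_j<0$. So q.s. we can form $H$ disjoint pairs, each having one item of either kind. We choose the pairs using only the marks and the values $r_j$. Given these, the vectors $y_j$ of the paired items are independent and uniform on $Q_0$.

Exchanging the member of a pair that lies in $P$ for its partner changes $y(P)$ by a vector distributed as in Lemma 3.1. Apply that lemma with $\epsilon=1/D$, noting that $2\le D\le\phi n\le n^{m+3}$. Take as target $\xi-(2/D)(1,\dots,1)$. We obtain a union $F$ of pairs for which $\eta\in[1/D,3/D]^m$. Finally $1/D\ge 1/(\phi M)$ and

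$$\sum_{j\in F}|r_j|+\sum_i\eta_i\le2H\gamma+3m/D\le W/D=\omega .$$

*Proof of* (c). Return to the original coordinates, with the profit as coordinate $0$. Cut the unit cube into congruent boxes whose $i$th side is between $\ell_i\rho/(2m+2)$ and $\ell_i\rho/(m+1)$, for $0\le i\le m$. By (2.1) and (2.2), only $O(L^{m+1})$ boxes meet the region $|r|\le m$. Within a box $r$ varies by at most $\rho$. So $r$ has constant sign on any box that meets the region $|r|>\rho$.

Fix a box meeting both regions, and let $\nu\le n$ be the expected number of items in it. Rescale and reflect its sides so that it becomes $[0,1]^{m+1}$. If $r<0$, put the origin at the corner with greatest profit and least weights. If $r>0$, put it at the opposite corner. An item is then $2k_0$-blocked whenever $2k_0$ items of the box lie strictly below it in every coordinate.

Each $f_j$ varies by a factor of at most $e$ on the box. A region of rescaled volume $v$ therefore holds between $\nu v/e$ and $e\nu v$ items on average.

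Put $\tau=k_0(\log n)/\nu\ge1/n$. If $\tau\ge1/2$, the whole box q.s. holds $O(k_0\log n)$ items. Otherwise consider the regions $\prod_{i=0}^m[0,2^{-t_i})$, with integers $t_i\ge0$, whose volume is at least $2^{-m-1}\tau$. There are $O(\log^{m+1}n)$ of them, and q.s. each holds at least $2k_0$ items.

An item at a point $w$ with $\prod_iw_i\ge\tau$ has one of these regions strictly below it, and so is $2k_0$-blocked. The region $\prod_iw_i<\tau$ has volume $O(\tau\log^m(1/\tau))$, and so q.s. holds $O(k_0\log^{m+1}n)$ items. Summing over the boxes proves (c).

*Proof of* (d). By (2.2), $\mathbf E|I|\le\phi(m+1)^mM$, which gives the first assertion. Next consider the items with $c_j\ge1/2$ and $1/(8m)\le y_{ij}\le1/(4m)$ for every $i$. They belong to $P$, because $\lambda\cdot a_j\le1/4$. Their expected number is $\Omega(\psi M)$, which gives the second assertion. ∎

The optimal $\lambda$ depends on the items. We remove this difficulty by using the fact, central to the dual simplex analysis in [13], that there are only $O(n^m)$ dual bases.

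**Theorem 3.1.** *Let $m$ be fixed and let the instance be $L$-smooth, with $L\le n$. Then q.s. the following hold simultaneously for all capacity vectors $b$ for which $\lambda\ne0$.*

(i) *The set $J$ computed by the algorithm has at most $k_1=(L\log n)^{O(1)}$ elements.*

(ii) *A set of at most $k_1$ indices, outside which every optimal solution agrees with $x^B$, can be found in time $O(n\log^{m+1}n)$.*

(iii) *$|I|=O(\phi M+\log^2n)$ and $1+M=O(K\log^2n)$, with $K$ as in (1.3).*

(If $L>n$ then $k_1>n$, and (i) and (ii) are trivial.)

**Proof.** A basic dual solution is determined by $m$ independent equations chosen from $\lambda_i=0$ and $\lambda\cdot a_j=c_j$. For each of the $\binom{n+m}{m}$ choices, condition on the items that occur in it. If they determine a non-zero $\lambda\ge0$, apply Lemma 3.2 to the other items. Then q.s. its conclusions hold for every choice, and so for the optimal $\lambda$ of every $b$. The discarded items have $r_j=0$. Thus at most $k_0$ items in all have $|r_j|\le\omega$, and all of these lie in $J_0$.

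*Case 1: $\omega<\rho$.* By complementary slackness, $x^B_j=1$ when $r_j>0$ and $x_j^B=0$ when $r_j<0$. Hence $\sum_jx_j^By_j=y(P)+\xi$, where

$$\xi=\sum_{j:\,r_j=0}x_j^By_j\in[0,m]^m$$

by (2.2). Take $F$ and $\eta$ from Lemma 3.2(b) and put $X=P\triangle F$. Then $F\subseteq J_0$ and

$$\sum_{j\in X}a_{ij}=\sum_ja_{ij}x^B_j-\ell_i\eta_i\le b_i-\delta(J_0)\ell_i .$$

So $X$ is a solution of $\operatorname{R}(J_0,b-\delta(J_0)\ell)$. Since $\lambda\cdot(b-\sum_jx_j^Ba_j)=0$, equation (2.3) gives

$$g\le\operatorname{gap}(X)=\sum_{j\in F}|r_j|+\mu\cdot\eta\le\omega .$$

It follows that $J\subseteq J_0$.

*Case 2: $\omega=\rho$.* At most $k_0$ items have $|r_j|\le\rho$. So for every $g'\le m$ we have $s(g')\le k_0+m/\rho\le2k_0$. By Lemma 3.2(c),

$$|\operatorname{CORE}(g')|\le k_0+O(L^{m+1}k_0\log^{m+1}n)\le k_1 .$$

This proves (i).

For (ii), note that $J$ and $\operatorname{CORE}(m)$ both contain every item with $r_j=0$. By Lemma 2.1, optimal solutions agree with $x^B$ outside either set. Output $\operatorname{CORE}(m)$ if it has at most $k_1$ elements. Otherwise we are in Case 1, and we output $J_0$, which contains $J$.

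The bound on $|I|$ in (iii) comes from Lemma 3.2(d). If $\psi M\ge\log^2n$, that lemma and the feasibility of $P$ give $b_i=\Omega(\psi M\ell_i)$ for every $i$. Multiplying these inequalities gives

$$M^{m+1}=O(\psi^{-m}nb_1\cdots b_m).$$

Otherwise $M<\psi^{-1}\log^2n$. As $M\le n$ always, (iii) follows. ∎

### The number of solutions listed

It remains to bound $Z$. The core depends on the data in a complicated way, so we count nearly feasible solutions of the whole instance.

A family $\mathcal F$ of sets *shatters* $T$ if every subset of $T$ has the form $X\cap T$ with $X\in\mathcal F$. We use Pajor's form of the Sauer–Shelah lemma [19]: *a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.*

Fix $b$, a vector $\beta\in(0,1]^m$ and a number $\theta>0$. Put $B=\prod_i[0,\beta_i]$, $M_\beta=n\operatorname{vol}(B)$ and

$$\mathcal F(\beta,\theta)=\{X\subseteq N:\ c(X)>z^*,\ \ a(X)\le b+\theta\beta\}.$$

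Let $S(\beta,\theta)$ be the number of sets $T$ shattered by this family for which $|T|\ge2$ and $a_j\in B$ for all $j\in T$.

**Lemma 3.3.** *If $2m\phi(1+M_\beta)\theta\le1$, then $\mathbf E\,S(\beta,\theta)=O(\phi^2M_\beta^2\theta)$.*

**Proof.** Fix $T$ with $|T|=t\ge2$, and fix $U\subseteq T$. We bound the probability that $T$ is counted and that the optimal solution $X^*$ has $X^*\cap T=U$. Condition on all the profits and on the weights outside $T$. The vectors $a_j$, $j\in T$, remain independent, with densities at most $\phi$.

For $u\in\mathbb R^m$ define

$$\zeta(u)=\max\{c(X):\ X\cap T=U,\ \ u+a(X\setminus T)\le b\},$$

where an empty maximum is $-\infty$. For $j\in T$ define

$$D_j(u)=\{p\in\mathbb R^m:\ p+a(X\setminus T)\le b\text{ for some }X\text{ with }X\cap T=\{j\},\ c(X)>\zeta(u)\}.$$

The set $D_j(u)$ is closed downwards. It is determined by $u$ and the data on which we have conditioned.

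On the event in question, $z^*=\zeta(u)$ for $u=a(U)$. Optimality gives $a_j\notin D_j(u)$. Since $T$ is shattered, some member of $\mathcal F(\beta,\theta)$ meets $T$ in $\{j\}$, and so $a_j-\theta\beta\in D_j(u)$. Thus, for every $j\in T$, $a_j$ lies in

$$\Sigma_j(u)=\{p\in B:\ p\notin D_j(u),\ \ p-\theta\beta\in D_j(u)\}.$$

On a line $x\mapsto p+x\beta$, this set lies within an interval of $x$ of length $\theta$. Each such line through $B$ enters it by one of its $m$ lower faces. Integrating over these faces gives

$$\operatorname{vol}\Sigma_j(u)\le m\theta\operatorname{vol}(B).$$

If $U=\emptyset$ then $u=0$, and the event has probability at most $(\phi m\theta\operatorname{vol}B)^t$. Otherwise choose $j_0\in U$ and replace the variable $a_{j_0}$ by $u=a(U)$. This substitution has Jacobian 1, and $u$ lies in the box $tB$. For given $u$, each of the other $t-1$ vectors is confined to its set $\Sigma_j(u)$. As $m\theta\le1$, in both cases the probability is at most

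$$t^m(\phi\operatorname{vol}B)^t(m\theta)^{t-1}.$$

There are at most $(2n)^t/t!$ pairs $(T,U)$ with $|T|=t$. Hence

$$\mathbf E\,S(\beta,\theta)\le\sum_{t\ge2}\frac{t^m}{t!}(2\phi M_\beta)^t(m\theta)^{t-1}\le4m\phi^2M_\beta^2\theta\sum_{t\ge2}\frac{t^m}{t!}. \qquad ∎$$

We can now prove the main result.

**Theorem 3.2.** *For each fixed $m$ there is a constant $C$ with the following property. For every $L\ge1$, every $L$-smooth instance and every fixed capacity vector $b$, the algorithm of Section 2 solves (1.1) exactly in expected time*

$$O\big(n+(L\log n)^CK^m\big),\qquad K=\min\Big\{n,\ \psi^{-1}(1+nb_1\cdots b_m)^{1/(m+1)}\Big\}.$$

**Proof.** Runs with $\lambda=0$ take time $O(n)$, so consider the others.

For $\beta\in\{1,\frac12,\frac14,\dots\}^m$ and $k\in\{1,2,4,\dots\}$ put

$$\theta(\beta,k)=\frac1{2m\phi^2(1+M_\beta)k^3},\qquad\Lambda=\sum_{\beta,k}k^2\,S(\beta,\theta(\beta,k)).$$

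By Lemma 3.3,

$$\mathbf E\,\Lambda=O\Big(\sum_{\beta,k}M_\beta/k\Big)=O(n), \tag{3.1}$$

since $\sum_\beta M_\beta=2^mn$ and $\sum_k1/k=2$.

In a run of the algorithm let $k=k(J)$, and let $\beta_i$ be the least power of two that is at least $\min(1,(m+1)\ell_i)$. Then $\ell\le\beta\le(2m+2)\ell$. Hence $M_\beta\le(2m+2)^mM$, and (2.4) gives $\delta(J)\le\theta(\beta,k)$. Also $a_j\in B$ for all $j\in J$, by (2.2).

Each of the $Z$ infeasible solutions listed has profit greater than $z^*$ and weight at most $b+\delta(J)\ell$. So they all belong to $\mathcal F(\beta,\theta(\beta,k))$. They agree outside $J$, and therefore shatter only subsets of $J$. At most $1+k$ such subsets have fewer than two elements. By Pajor's lemma,

$$k^2Z\le k^2(1+k)+\Lambda .$$

By (2.6) the running time is now $O(n+\Lambda+\Theta)$, where

$$\Theta=|I|\log^{m+1}n+(k_0+k)^{5m+1}\phi^{2m}(1+M)^m .$$

We always have $\Theta\le(nL)^{O(1)}$. Together with (3.1), this proves the theorem when $L>n$.

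If $L\le n$, Theorem 3.1 shows that q.s. $\Theta\le(L\log n)^{O(1)}K^m$. The exceptional event contributes at most $n^{O(1)}\exp(-\Omega(\log^2n))=O(1)$ to $\mathbf E\,\Theta$. With (3.1), this completes the proof. ∎

Statements (a) and (b) of the Introduction follow from $K\le n$. Under the hypotheses of (c), the second term in the bound is at most $n^{m/(m+1)+o(1)}=o(n)$. In particular we have

**Corollary 3.1.** *Let $m$ be fixed, let $b_1=\dots=b_m=1$, and let all other coefficients be independent and uniform on $[0,1]$. Then (1.1) can be solved exactly in expected time $O(n)$.*

We leave three questions open.

(i) Is nearly linear expected time possible for $m=1$ if the densities are only assumed to be bounded? Lemma 3.3 needs only bounded conditional densities, but Lemma 3.2 uses (1.2) throughout.

(ii) For unit capacities, can the dependence on $\psi$ in (1.3) be removed?

(iii) For general capacities, how far can the exponent $m$ be lowered? By Theorem 3.1(ii) this is a question about problems with only $(L\log n)^{O(1)}$ items.
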